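\documentclass[11pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\intr}{\operatorname{int}}
\newcommand{\done}{\hfill$\blacksquare$}

\title{One-bit Field Estimation without Sensor Locations:\\ Snapshot Thresholds for Identifiability and Efficiency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A network of $N$ noisy one-bit sensors observes $T$ snapshots of a periodic bandlimited field in $d$ dimensions. Each snapshot has $K$ degrees of freedom. The sensors are placed independently and uniformly, and nobody knows their locations or their order. The noise is bounded and zero-mean with unknown distribution. The noise and the uniform comparator thresholds are independent across snapshots. It is shown that almost every field can be recovered up to an isometry, with mean squared error (MSE) $O(1/N)$, if $T\ge\log_2K+C_d\log_2\log_2K$, and that almost no field can be if $T\le\log_2K+\log_2\log_2K$. For independent flat-spectrum Gaussian snapshots of normalized variance $\sigma^2=\beta/\ln(KT)$, with $\beta$ a small constant, the cost of missing locations has a sharp threshold at $T\sigma^2=2\ln K$. Let $N\to\infty$ and then $K\to\infty$. Above the threshold, maximum likelihood attains the optimal MSE of a network with exactly known locations, including the constant. Below it, every estimator loses a power of $K$ in the local minimax sense.
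\end{abstract}

\section{Introduction and Overview}

Wang, Ishwar and Saligrama \cite{WIS} showed that a sequence of spatial fields can be reconstructed from cheap comparators with random thresholds, without knowing the noise distribution. Their sensors need almost no precision in amplitude, but they must be localized. The region is divided into $L$ cells, every message carries a cell address, and at one bit per snapshot the variance of the estimate is at most $c^2L/N$, where $[-c,c]$ is the sensor range. Coding over many snapshots makes the addresses cheap to transmit. It does not remove the need to find out where each sensor is, which may be harder than the sensing itself.

We ask whether the snapshots can take the place of the addresses. In our model a sensor sends its $T$ comparator outputs and nothing else. No location, ordering, distance or connectivity information is available anywhere in the network. The fields are periodic and bandlimited with $K$ degrees of freedom, the deployment is uniform, and the noise and thresholds are independent across snapshots. The fields can then be recovered at best up to one isometry of the region, common to all snapshots.

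We find two thresholds in $T$. The first is $\log_2K+\Theta(\log\log K)$, to first order the length of the missing address. Almost every field is unidentifiable below it, and is estimable with MSE $O(1/N)$ above it. The second concerns Gaussian fields whose variance $\sigma^2$, relative to $c^2$, is a small constant times $1/\ln(KT)$, so that they fit in the sensor range. It lies at $T\sigma^2=2\ln K$, which corresponds to order $\ln^2K$ snapshots. Above it the asymptotic MSE is $(1+o(1))c^2K/N$, and exact knowledge of all locations would not improve this. Below it the asymptotic MSE is larger by a power of $K$. Both results let $N\to\infty$ before $K$ grows. We also show that when the snapshots contain three disjoint bases of the field space, three samples per sensor suffice and two do not.

The conclusions are not a matter of locating the sensors first. A sensor's $T$ bits leave an uncertainty in its position that does not shrink with $N$. Moreover, the data are unchanged by every volume-preserving warp of the region, and a slowly varying warp is almost compatible with the band limit. The proofs must show that the band limit still excludes all warps other than isometries, and that the nearly invisible ones add little to the MSE.

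Randomized one-bit estimation goes back to Masry \cite{Masry} and Luo \cite{Luo}. Later results on one-bit field estimation \cite{WI,KP} assume known locations. The study of location-unaware sensors was initiated for a single one-dimensional bandlimited field by Kumar \cite{Kumar}. He observed that unordered samples do not determine the field uniquely, and obtained an MSE bound of order $K^3/N$ from exact samples whose spatial order is known. Subsequent schemes use ordered samples along a path \cite{KumarMobile} or a designed nonuniform deployment on a grid \cite{MK}. Unlabeled sensing \cite{UHV} assumes that the set of locations is known. Patwari and Hero \cite{PH} proposed locating sensors from the similarity of their measurements. The closest precedent for our second threshold is the transition found by Romanov, Bendory and Ordentlich \cite{RBO} in multi-reference alignment. Section~\ref{sec:disc} discusses this connection.

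Section~\ref{sec:setup} gives the model and Section~\ref{sec:main} the results. Section~\ref{sec:scheme} describes the reconstruction scheme. Section~\ref{sec:disc} treats related problems and the role of the assumptions, and Section~\ref{sec:end} concludes. The three theorems are proved in the appendices.

\section{Location-Free Field Reconstruction Setup}\label{sec:setup}

\subsection{Field Model}

The region is $G=\R^d/\Z^d$, the unit cube with periodic boundary. Fix $m\ge2$ and put
\[
\Lambda=\{-m,\dots,m\}^d,\qquad K=(2m+1)^d,\qquad e_k(x)=e^{2\pi i k\cdot x}.
\]
Let $V$ be the $K$-dimensional space of real trigonometric polynomials with spectrum in $\Lambda$. The snapshots $s_1,\dots,s_T$ are unknown elements of $V$ with $|s_t|\le a$.

We write $\hat f(k)$ for Fourier coefficients, $\Pi$ for the orthogonal projection onto $V$, and $\Pi^\perp=\Id-\Pi$. These act coordinatewise on vector-valued functions. The symbol $|\cdot|$ denotes the Euclidean norm or the distance on $G$, and $\|f\|^2=\int_G|f|^2$.

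\subsection{Sensor Placement}

The locations $X_1,\dots,X_N$ are independent and uniform on $G$. They stay fixed over the $T$ snapshots. Neither the sensors nor the fusion center know them.

\subsection{Sensor Observation and Coding Models}

Let $b>0$ bound the noise, and put $c=a+b$ and $\rho=a/c<1$. Sensor $i$ records
\[
B_{it}=\operatorname{sgn}\big(s_t(X_i)+Z_{it}-R_{it}\big)\in\{-1,1\}.
\]
Different sensors are independent. Given $X_i$, the variables $Z_{i1},\dots,Z_{iT}$ are independent and zero-mean, with $|Z_{it}|\le b$. Their distributions are unknown and may depend on $i$, $t$ and $X_i$. The thresholds $R_{it}$ are uniform on $[-c,c]$, independent of each other and of everything else, and not observed.

Put $\theta=(s_1,\dots,s_T)/c$. It ranges over the compact set
\[
\Theta=\{\theta\in V^T:\ |\theta_t(x)|\le\rho\text{ for all }t,x\}.
\]
Given $X_i=x$, the bits $B_{it}$ are independent with means $\theta_t(x)$. So the words $B_i=(B_{i1},\dots,B_{iT})$ are independent with common law
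\begin{equation}\label{eq:law}
P_\theta(u)=\int_GP(u|x)\,dx,\qquad P(u|x)=2^{-T}\prod_{t=1}^T(1+u_t\theta_t(x)),\qquad u\in\{-1,1\}^T .
\end{equation}
This law is an invertible linear function of the moments
\[
M(\theta)=(M_S(\theta))_{S\subseteq[T]},\qquad M_S(\theta)=\int_G\prod_{t\in S}\theta_t .
\]

\subsection{Transmission and Field Reconstruction}

Each sensor sends $B_i$ without a header. Let $\Gamma$ be the isometry group of $G$. It consists of the maps $x\mapsto Ux+\tau$ with $U$ a signed permutation matrix. Since $P_{\theta\circ\gamma}=P_\theta$ for $\gamma\in\Gamma$, the error is measured after alignment.

\begin{definition}[MSE]
Let $\dist(\theta',\theta)=\min_{\gamma\in\Gamma}\|\theta'\circ\gamma-\theta\|$. The MSE per snapshot of an estimate $\widehat\theta$ is
\[
D_N(\theta)=\frac{c^2}{T}\,\E_\theta\dist(\widehat\theta,\theta)^2 .
\]
\end{definition}

\begin{definition}[Regular fields]
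A field $\theta\in\Theta$ is \emph{identifiable} if $\theta'\in\Theta$ and $P_{\theta'}=P_\theta$ imply $\dist(\theta',\theta)=0$. It is \emph{asymmetric} if no $\gamma\ne\mathrm{id}$ fixes it. It is \emph{regular} if it lies in $\intr\Theta$, is identifiable and asymmetric, and the kernel of the differential $dM$ at $\theta$ is spanned by $\partial_1\theta,\dots,\partial_d\theta$.
\end{definition}

Almost every $\theta$ is asymmetric, for every $T$. Indeed, suppose $\theta_1(Ux+\tau)=\theta_1(x)$. Generically the numbers $|\hat\theta_1(k)|$ are nonzero and agree only at $\pm k$, which forces $U=\pm\Id$. If $U=\Id$, then $\tau=0$. If $U=-\Id$, then $\hat\theta_1(2k)/\hat\theta_1(k)^2$ is real for each unit vector $k$, which is not generic.

\begin{definition}[Loss factor]
Let $H_\theta$ be the orthogonal complement of $\partial_1\theta,\dots,\partial_d\theta$ in $V^T$. The Fisher information of one word is the quadratic form
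\[
I_\theta(\delta)=\sum_u\frac{(dP_\theta(u)[\delta])^2}{P_\theta(u)},\qquad\delta\in V^T .
\]
The loss factor is $\Delta(\theta)=\tr\big((I_\theta|_{H_\theta})^{-1}\big)/(KT)$, with $\Delta(\theta)=\infty$ if the restriction is singular.
\end{definition}

Proposition~\ref{prop:ml} shows that $c^2K\Delta(\theta)/N$ is the optimal asymptotic MSE. To interpret $\Delta$, suppose that the locations were known. The information would be $I^0_\theta(\delta)=\sum_t\int\delta_t^2/(1-\theta_t^2)$, and the optimal asymptotic MSE would be $c^2\tr((I^0_\theta)^{-1})/(TN)$. We have
\begin{equation}\label{eq:oracle}
I^0_\theta\succeq\Id,\qquad I^0_\theta\succeq I_\theta,\qquad \tr I^0_\theta\le K\big(T+\|\theta\|^2/(1-\rho^2)\big).
\end{equation}
Hence the known-location MSE is at most $c^2K/N$, and it is $(1-o(1))c^2K/N$ when $\|\theta\|^2/T\to0$.

\section{Main Results}\label{sec:main}

\subsection{Number of Snapshots Needed for Reconstruction}

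\begin{theorem}[Identifiability threshold]\label{thm:id}
For each $d$ there is a constant $C_d$ such that the following hold for all $m\ge2$.
\begin{enumerate}
\item[(a)] If $T\ge\log_2K+C_d\log_2\log_2K$, then Lebesgue-almost every $\theta\in\Theta$ is regular. At each such $\theta$ the scheme of Section~\ref{sec:scheme} has $D_N(\theta)=O(1/N)$.
\item[(b)] If $T\le\log_2K+\log_2\log_2K$, then almost every $\theta\in\Theta$ is unidentifiable.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
See Section~\ref{sec:scheme} and Appendix~\ref{app:id}.
\end{IEEEproof}

The constant in $O(1/N)$ depends on the field. The next result determines when it equals the known-location constant.

\subsection{Exact MSE for Gaussian Fields}

Let $\phi_1,\dots,\phi_K$ be an orthonormal basis of $V$ and let $\zeta_{tj}$ be independent standard normal variables. Consider
\begin{equation}\label{eq:gauss}
\theta_t=\frac{\sigma}{\sqrt K}\sum_{j=1}^K\zeta_{tj}\phi_j,\qquad\sigma^2=\frac{\beta}{\ln(KT)} .
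\end{equation}
The variance of $\theta_t(x)$ is $\sigma^2$. The logarithm is the scaling that keeps the peak amplitude bounded.

\begin{theorem}[Efficiency threshold]\label{thm:eff}
There is $\beta_0=\beta_0(d,\rho)>0$ with the following property. Fix $\beta\in(0,\beta_0]$ and $\epsilon\in(0,1)$, let $m\to\infty$ with $T=T(m)$, and draw $\theta$ from (\ref{eq:gauss}). Then $\theta\in\intr\Theta$ with probability tending to one, and:
\begin{enumerate}
\item[(a)] If $T\sigma^2\ge(2+\epsilon)\ln K$, then $\theta$ is regular with probability tending to one, and $\Delta(\theta)\to1$ in probability. Thus the scheme of Section~\ref{sec:scheme} satisfies
\[
\lim_{N\to\infty}N\,D_N(\theta)=(1+o(1))\,c^2K .
\]
\item[(b)] If $T\sigma^2\le(2-\epsilon)\ln K$, then $\Delta(\theta)\ge K^{\epsilon^2/40}$ with probability tending to one.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
See Section~\ref{sec:scheme} and Appendix~\ref{app:eff}.
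\end{IEEEproof}

\noindent{\bf Implications:} The bits of one sensor carry at most about $T\sigma^2/2$ nats about its position, and an address at the resolution of the field takes about $\ln K$ nats. Once the first quantity exceeds the second by any fixed factor, localizing the sensors has no first-order effect on the asymptotic MSE. The value $c^2K/N$ is the variance bound of \cite{WIS}, with $K$ in place of the number of cells. It is attained here without addresses and without any sensor knowing its cell. The estimator does not use the Gaussian law, which serves only to say which fields are typical. The negative parts of both theorems apply to every location-independent encoding of the words $B_i$, by data processing.

\subsection{Vanishing Per-Sensor Rate}

In the \emph{$q$-sample scheme}, each sensor chooses a uniformly random set of $q$ snapshots, independently of everything else. It samples only these, and sends the set together with the $q$ bits. The rate is at most $q(1+\lceil\log_2T\rceil)/T$ bits per sensor per snapshot, which tends to zero with $T$.

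\begin{theorem}[Three samples per sensor]\label{thm:three}
Let $\theta\in\intr\Theta$, and suppose that three disjoint sets of snapshots are each a basis of $V$. This holds for almost every $\theta$ when $T\ge3K$. Under the $3$-sample scheme, $\theta$ is identifiable and maximum likelihood has $D_N(\theta)=O(1/N)$. Under the $2$-sample scheme, $\theta$ is unidentifiable.
\end{theorem}

\begin{IEEEproof}
See Appendix~\ref{app:three}.
\end{IEEEproof}

\section{Reconstruction Scheme}\label{sec:scheme}

The fusion center forms the histogram $\widehat p$ of the received words. It outputs $c\,\widehat\theta$, where
\[
\widehat\theta\in\arg\max_{\theta'\in\Theta}\ \sum_u\widehat p(u)\ln P_{\theta'}(u).
\]
No individual sensor is ever assigned a position. The following standard argument links this estimate to $\Delta$.

\begin{proposition}\label{prop:ml}
If $\theta\in\intr\Theta$ is asymmetric, then every sequence of estimators satisfies
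\[
\lim_{A\to\infty}\liminf_{N\to\infty}\ \sup_{\|\theta'-\theta\|\le A/\sqrt N}N D_N(\theta')\ \ge\ c^2K\Delta(\theta).
\]
If $\theta$ is regular, then maximum likelihood satisfies $N D_N(\theta)\to c^2K\Delta(\theta)<\infty$.
\end{proposition}

\begin{IEEEproof}
Near an asymmetric $\theta$, the orbit space $V^T/\Gamma$ is a Riemannian manifold. It has the chart $\theta+H_\theta$, in which the metric at $\theta$ is Euclidean. In this chart (\ref{eq:law}) is a smooth multinomial model with positive probabilities. For nonsingular information, the lower bound is the local asymptotic minimax theorem \cite[Thm.~8.11]{vdV}. If $I_\theta(\delta)=0$ for a unit vector $\delta\in H_\theta$, then $N$ words cannot asymptotically distinguish $\theta$ from $\theta+A\delta/\sqrt N$, so the left side is infinite.

Let $\theta$ be regular. Call $\theta'$ aligned if $\|\theta'-\theta\|=\dist(\theta',\theta)$. Differentiating in the translation shows that $\theta'-\theta\in H_\theta$ for aligned $\theta'$. Near $\theta$, injectivity of $dM$ on $H_\theta$ gives
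\[
\dist(\theta',\theta)\le C|P_{\theta'}-P_\theta| .
\]
By identifiability and compactness this extends to all $\theta'\in\Theta$, with $C$ depending on $\theta$. Pinsker's inequality and the definition of $\widehat\theta$ give
\[
|\widehat p-P_{\widehat\theta}|^2\le2\,\mathrm{KL}(\widehat p\,\|P_{\widehat\theta})\le2\,\mathrm{KL}(\widehat p\,\|P_\theta)\le C|\widehat p-P_\theta|^2 .
\]
So $\dist(\widehat\theta,\theta)\le C|\widehat p-P_\theta|$, and $N\dist(\widehat\theta,\theta)^2$ is uniformly integrable. The aligned version of $\widehat\theta$ is a consistent maximum likelihood estimate in the chart. It is therefore asymptotically normal with covariance $(I_\theta|_{H_\theta})^{-1}/N$ \cite[Thm.~5.39]{vdV}, and the limit follows.
\end{IEEEproof}

\section{Discussion of Related Problems and of the Assumptions}\label{sec:disc}

\subsection{Multi-Reference Alignment}

In multi-reference alignment one observes noisy cyclic shifts of a signal of length $L$. It is shown in \cite{RBO} that for Gaussian signals and small target error, the unknown shifts are asymptotically harmless exactly when the signal-to-noise ratio exceeds $2\ln L$. This is the threshold for matching one observation to a known template, and the constant $2$ in Theorem~\ref{thm:eff} has the same origin. For a variant in which only some coordinates are observed, \cite{RBO} proves lower bounds and conjectures their tightness above the threshold.

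Our model is a continuous relative of that variant, in which each observation sees a single point of the region. Nothing in one observation ties distant points together. The geometry must come from the band limit, and this is the purpose of Lemmas~\ref{lem:rigid} and~\ref{lem:typ}.

\subsection{Mixtures of Product Distributions}

The law (\ref{eq:law}) is a mixture of product distributions on the cube. For generic mixtures with finitely many components, logarithmically many binary coordinates give identifiability \cite{AMR}. Those results rest on the uniqueness of tensor decompositions with generic components. Here the components form a continuum and are tied together by the band limit.

We borrow the Jacobian criterion for finite ambiguity from orbit recovery \cite{Band}. The last step of Lemma~\ref{lem:rigid} is the frequency marching used in bispectrum inversion \cite{Bend}. Appendix~\ref{app:eff} uses the missing-information principle \cite{Louis}.

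\subsection{Why the Model Is Narrower than with Known Locations}

The results of \cite{WIS} allow all bounded continuous fields and arbitrary dependence across snapshots. Neither is possible without locations. For $d\ge2$, composing continuous fields with a volume-preserving homeomorphism leaves the law of the data unchanged. As for dependence, let the $s_t$ have zero spatial mean and satisfy $|s_t|\le b$, and let $X_i'$ be independent uniform points. The zero field with noise $Z_{it}=s_t(X_i')$ then produces the same data law as the field $s$ without noise.

\section{Concluding Remarks}\label{sec:end}

For uniformly deployed one-bit sensors and periodic bandlimited fields, repeated snapshots can replace localization. About $\log_2K$ snapshots make a generic field identifiable. For the Gaussian fields (\ref{eq:gauss}), about $2\sigma^{-2}\ln K$ snapshots make localization asymptotically unnecessary, and fewer do not.

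The MSE statements are limits in $N$ for a fixed field. We have not bounded the number of sensors at which they take effect, and we do not claim that the likelihood can be maximized efficiently. The exact power of $K$ lost below the second threshold, and the case of an unknown deployment density, also remain open.

\appendices

\section{Proof of Theorem~\ref{thm:id}}\label{app:id}

We first show that three moments determine the geometry. We then show that the first $T_0\approx\log_2K$ snapshots are determined up to countably many alternatives. Three more snapshots remove those alternatives.

\subsection{Rigidity}

\begin{lemma}\label{lem:rigid}
Let $L:V\to V$ be linear. Suppose that for all $f_1,f_2,f_3\in V$,
\begin{equation}\label{eq:forms}
\int Lf_1=\int f_1,\qquad\int Lf_1\,Lf_2=\int f_1f_2,\qquad\int Lf_1\,Lf_2\,Lf_3=\int f_1f_2f_3 .
\end{equation}
Then there is $\gamma\in\Gamma$ with $Lf=f\circ\gamma$ for all $f$.
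\end{lemma}

\begin{IEEEproof}
Extend $L$ complex-linearly. It is unitary, commutes with conjugation, and fixes $1$. The third identity says that
\begin{equation}\label{eq:mult}
\Pi(Lf\cdot Lh)=L\,\Pi(fh).
\end{equation}
So the operators $h\mapsto\Pi(fh)$ and $h\mapsto\Pi(Lf\cdot h)$ are unitarily equivalent. The squared Hilbert--Schmidt norm of the first is
\[
\sum_{k\in\Lambda}|\hat f(k)|^2\prod_{j=1}^d(2m+1-|k_j|).
\]
Hence $L$ preserves this Hermitian form and its eigenspaces. The second largest eigenvalue has eigenspace $E=\operatorname{span}\{z_j^{\pm1}\}$, where $z_j=e^{2\pi ix_j}$.

Since $m\ge2$, products of two elements of $E$ have spectrum in $\Lambda$. So (\ref{eq:mult}) gives $Lz_j\cdot\overline{Lz_j}=1$. A Laurent polynomial whose inverse is a Laurent polynomial is a monomial. Thus $Lz_j$ is a unimodular multiple of $z_{\pi(j)}^{\pm1}$, and $\pi$ is a permutation because $L$ is injective. After composing with an element of $\Gamma$, we may assume that $L$ fixes every $z_j^{\pm1}$. Then (\ref{eq:mult}) and induction on $\sum_j|k_j|$ give $Le_k=e_k$ for all $k\in\Lambda$.
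\end{IEEEproof}

\subsection{The Rank of the Moment Map}

\begin{lemma}\label{lem:subset}
There are integers $a_1,\dots,a_n\in[-m,m]$, with $n\le\log_2m+16\log_2\log_2m+C$ for an absolute constant $C$, such that the following holds for every integer $|k|\le3m$. Some $S\subseteq[n]$ has $\sum_{t\in S}a_t=k$. If $y\in\mathbb C^n$ and $\sum_{t\in S}y_t$ is the same for all such $S$, then $y$ is a multiple of $(a_1,\dots,a_n)$.
\end{lemma}

\begin{IEEEproof}
Let $\ell=\lfloor\log_2m\rfloor$ and $p=2^\ell$. The list consists of
\begin{itemize}
\item the powers $1,2,\dots,2^{\ell-1}$;
\item numbers $h_1,\dots,h_q\in\{0,\dots,p-1\}$, chosen below, with $q\ge1$;
\item seven copies of $p$ and $q+7$ copies of $-p$.
\end{itemize}
For $J\subseteq[q]$, write $k-\sum_{i\in J}h_i=w_J+pz_J$ with $0\le w_J<p$. Then $-q-6\le z_J\le5$. So each $J$ gives a solution $S$, made of $J$, the binary digits of $w_J$, and copies of $\pm p$.

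For $J=\emptyset$ we have $-6\le z_J\le5$, and there is a solution using some but not all copies of each of $p$ and $-p$. Exchanging copies, and deleting one copy of each sign, shows that $y$ is proportional to the list on these entries. Subtract that multiple of the list from $y$.

Let $r_j(w)=\pm1$ according to the $j$th binary digit of $w\in\Z/p\Z$, and let $\chi_i(J)=(-1)^{\mathbf 1(i\in J)}$. The hypothesis on $y$ is now a linear relation among the functions
\[
1,\qquad\chi_i(J)\quad(1\le i\le q),\qquad r_j\Big(k-\sum_{i\in J}h_i\Big)\quad(0\le j<\ell)
\]
of $J$. It suffices to choose the $h_i$ so that these are linearly independent for every $k$.

Consider their Gram matrix for uniformly random $J$. Its diagonal entries are $1$, and off-diagonal entries not involving any $r_j$ vanish. The Fourier transform of the square wave $r_j$ on $\Z/p\Z$ is supported on the odd multiples of $p/2^{j+1}$, and its $\ell^1$ norm is at most $C\ell$. These supports are symmetric, pairwise disjoint, and exclude $0$. Expanding the $r_j$, each remaining off-diagonal entry is therefore bounded, for all $k$ at once, by
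\[
\sum_{\nu\ne0}\alpha_\nu\prod_i|\cos(\pi\nu h_i/p)| .
\]
Here at most one factor is omitted from the product, the $\alpha_\nu\ge0$ depend on neither $k$ nor the $h_i$, and $\sum_\nu\alpha_\nu\le C\ell^2$.

Choose the $h_i$ independently and uniformly. For $\nu\not\equiv0$ modulo $p$ we have $\E\cos^2(\pi\nu h_i/p)=1/2$. The sum of all the bounds thus has expectation at most $C(\ell+q)\ell^3\,2^{-q/2}$. This is less than $1$ for $q=\lceil8\log_2\ell\rceil+C'$ with $C'$ large. For some choice of the $h_i$, the Gram matrix is then strictly diagonally dominant for every $k$. Finally, $n=\ell+2q+14$.
\end{IEEEproof}

Put $T_0=dn+2^d$. Then $T_0+3\le\log_2K+C_d\log_2\log_2K$ for a suitable $C_d$. For $\theta\in V^T$ define
\[
A_\theta:V\to\R^{2^T},\qquad A_\theta f=\Big(\int f\prod_{t\in S}\theta_t\Big)_{S\subseteq[T]} .
\]

\begin{lemma}\label{lem:jac}
Let $T\ge T_0$. For $\theta$ outside a proper algebraic subset of $V^T$, the map $A_\theta$ is injective and $\ker dM=\operatorname{span}\{\partial_1\theta,\dots,\partial_d\theta\}$.
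\end{lemma}

\begin{IEEEproof}
The vectors $\partial_j\theta$ always lie in $\ker dM$ and are generically independent. Ranks are detected by polynomial minors. It therefore suffices to find one point of the complexification of $V^T$ at which $A_\theta$ is injective and $\dim\ker dM\le d$.

Take $\theta_t=e_{k^t}$, with the following frequencies $k^t\in\Lambda$. For each coordinate axis, use a block of $n$ frequencies $a_1,\dots,a_n$ along that axis. Add the $2^d$ corners $(\pm m,\dots,\pm m)$, and set the remaining frequencies to zero. If $\sum_{t\in S}k^t=k$, then
\[
(A_\theta f)_S=\hat f(-k),\qquad dM_S[\delta]=\sum_{t\in S}\hat\delta_t(k^t-k).
\]
Every $k$ with $|k|_\infty\le3m$ is such a sum over the blocks alone, so $A_\theta$ is injective.

Let $dM[\delta]=0$. Fix $k$ with $|k|_\infty\le2m$ and put $y_t=\hat\delta_t(k^t-k)$. Vary $S$ within one block at a time. Lemma~\ref{lem:subset} gives $w\in\mathbb C^d$ with $y_t=w\cdot k^t$ on all blocks, and $w\cdot k=0$. For an index $t$ outside the blocks, complete $\{t\}$ by block indices whose frequencies sum to $k-k^t$. This gives $y_t=w\cdot k^t$ as well.

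Suppose $k\ne0$, say $k_1>0$. Each corner with first coordinate $-m$ has $k^t-k\notin\Lambda$, and hence $y_t=0$. These corners span $\R^d$, so $w=0$. The other cases of $k\neq0$ are symmetric. Every Fourier coefficient of $\delta$ occurs as some $y_t$ for some $|k|_\infty\le2m$. So $\delta$ is determined by the vector $w$ belonging to $k=0$.
\end{IEEEproof}

\subsection{Proof of Part (a)}

Let $W_T\subset V^T$ be the subspace on which $\hat\theta_1(k)$ is real for the $d$ unit vectors $k$. It has dimension $KT-d$, and every field has a translate in it. The map $(\theta,\tau)\mapsto\theta(\cdot+\tau)$ from $W_T\times G$ onto $V^T$ is smooth, between manifolds of equal dimension. So a translation-invariant property that holds almost everywhere on $W_T$ holds almost everywhere on $V^T$.

Write $W=W_{T_0}$. Let $\mathcal Z\subset W$ be the algebraic set of $\xi$ at which $A_\xi$ is not injective or $M|_W$ is not an immersion. If the $d$ coefficients above are nonzero, then $W$ contains no nonzero combination of the $\partial_j\xi$. So Lemma~\ref{lem:jac} shows that $\mathcal Z$ is a proper subset. Hence $M(\mathcal Z)$ has zero $(\dim W)$-dimensional Hausdorff measure. Since $M|_W$ is locally bi-Lipschitz off $\mathcal Z$, the set $W\cap M^{-1}(M(\mathcal Z))$ is null. For almost every $\xi\in V^{T_0}$, the fiber
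\[
\mathcal F=\{\xi'\in W:\ M(\xi')=M(\xi)\}
\]
therefore avoids $\mathcal Z$. It is then discrete, hence countable. Fix such a $\xi$.

For $\xi'\in\mathcal F$, define $L_{\xi'}=A_{\xi'}^{-1}A_\xi$ on the subspace of $f\in V$ for which $A_\xi f$ lies in the range of $A_{\xi'}$. Let $\mathcal E_{\xi'}$ be the set of triples $(f_1,f_2,f_3)$ in that subspace which satisfy (\ref{eq:forms}) with $L=L_{\xi'}$. It is an algebraic subset of $V^3$, so it is either null or all of $V^3$. In the second case $L_{\xi'}$ is composition with an element of $\Gamma$, by Lemma~\ref{lem:rigid}.

Let $T\ge T_0+3$ and $\theta=(\xi,f_1,f_2,f_3,\dots)$, where the triple avoids the countably many null sets $\mathcal E_{\xi'}$. Suppose $M(\theta')=M(\theta)$. Translate $\theta'$ so that its first $T_0$ snapshots $\xi'$ lie in $W$. Then $\xi'\in\mathcal F$. For $t>T_0$, the moments indexed by $S\cup\{t\}$ with $S\subseteq[T_0]$ give $A_{\xi'}\theta'_t=A_\xi\theta_t$. That is, $\theta'_t=L_{\xi'}\theta_t$.

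The moments of the next three snapshots now show that $(f_1,f_2,f_3)\in\mathcal E_{\xi'}$. So $L_{\xi'}f=f\circ\gamma$ on all of $V$, for some $\gamma\in\Gamma$. For $t\le T_0$, the entry $S=\{t\}$ of $A_{\xi'}L_{\xi'}f=A_\xi f$ reads
\[
\int\xi'_t\,(f\circ\gamma)=\int\xi_tf\qquad\text{for all }f\in V .
\]
Hence $\xi'_t=\xi_t\circ\gamma$, and so $\theta'=\theta\circ\gamma$.

The set of unidentifiable fields is the projection of a $\sigma$-compact set of pairs, so it is measurable. By Fubini's theorem it is null. Together with Lemma~\ref{lem:jac} and generic asymmetry, this shows that almost every $\theta\in\Theta$ is regular. Proposition~\ref{prop:ml} gives the MSE. \done

\subsection{Proof of Part (b)}

The convex function $T\mapsto2^T-KT$ is less than $1-d$ at $T=1$ and at $T=\log_2K+\log_2\log_2K$, because $K\ge5^d$. So $2^T-1<\dim W_T$ throughout this range. The map $M|_{W_T}$ has only $2^T-1$ nonconstant coordinates, and its rank is locally constant at almost every point. By the constant rank theorem, the fiber through almost every point of $W_T\cap\intr\Theta$ contains a curve in $W_T\cap\Theta$. If $\hat\theta_1(k)\ne0$ for the unit vectors $k$, then the orbit of $\theta$ meets $W_T$ in finitely many points. So the fiber contains other orbits. \done

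\section{Proof of Theorem~\ref{thm:eff}}\label{app:eff}

Put $\lambda=T\sigma^2$. Constants $C$ may depend on $d,\rho,\beta,\epsilon$ and on the order of a derivative, but not on $m$, $T$ or $\delta$. All $o(1)$ terms are uniform in $x$, $y$ and $\delta$.

Let $D\theta(x)$ be the $T\times d$ Jacobian matrix, and let $g=D\theta^{\mathsf T}D\theta$. The covariance of each snapshot is $\sigma^2\kappa(x-y)$, where $\kappa=K^{-1}\sum_{k\in\Lambda}e_k$. This product of Dirichlet kernels satisfies
\[
|\kappa(z)|\le\frac{C}{m|z|},\qquad1-\kappa(z)\ge C^{-1}\min(1,m^2|z|^2),\qquad-\nabla^2\kappa(0)=\bar m^2\Id,
\]
with $\bar m^2=4\pi^2m(m+1)/3$. Define $\omega(k)=m\min(|k|_\infty,m)$. Then
\begin{equation}\label{eq:sum}
\sum_{0<|k|_\infty\le3m}\frac{m^2}{\omega(k)}\le CK\ln K .
\end{equation}
When $\lambda\ge2\ln K$, the identity $T=\lambda\ln(KT)/\beta$ gives
\begin{equation}\label{eq:T}
(2/\beta)\ln^2K\le T\le C\lambda^2 .
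\end{equation}

\subsection{Typical Fields}

\begin{lemma}\label{lem:typ}
Let $\beta_0$ be small enough. With probability tending to one, $\theta\in\intr\Theta$. If $\lambda\ge2\ln K$, then with probability tending to one the following also hold.
\begin{enumerate}
\item[(i)] $\langle\theta(x),\theta(y)\rangle=\lambda(\kappa(x-y)+o(1))$.
\item[(ii)] $|\partial^\alpha\theta|\le C\sqrt\lambda\,m^{|\alpha|}$ and $g=\lambda\bar m^2(\Id+o(1))$. Also $|\theta(x)-\theta(y)|^2\ge C^{-1}\lambda\min(1,m^2|x-y|^2)$.
\item[(iii)] For every vector field $v\in L^2(G;\R^d)$,
\[
\|\Pi^\perp(D\theta\,v)\|^2\ge C^{-1}\lambda\sum_k\omega(k)|\hat v(k)|^2 .
\]
\end{enumerate}
\end{lemma}

Part (iii) measures how far an infinitesimal warp $v$ pushes the field out of the band.

\begin{IEEEproof}
By Bernstein's inequality, the supremum of an element of $V$ is at most twice its maximum on a fixed grid of $C_dK$ points. So
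\[
\PP(\theta\notin\intr\Theta)\le2C_dKT\,(KT)^{-\rho^2/(8\beta)},
\]
which tends to zero if $\beta_0\le\rho^2/16$.

\emph{Parts (i) and (ii).} For fixed $x,y$, the quantity $\langle\theta(x),\theta(y)\rangle/\sigma^2$ is a sum of $T$ independent subexponential variables of mean $\kappa(x-y)$. It deviates from its mean by $\eta T$ with probability at most $2e^{-\eta^2T/C}$, for $\eta\le1$. Take $\eta=(\ln K)^{-1/4}$, and use (\ref{eq:T}) and a grid of $CK^2$ pairs. This proves (i).

The first two claims of (ii) follow from Bernstein's inequality, applied to $\theta$ and to the error in (i). The third follows from Taylor's formula when $m|x-y|$ is below a small constant, and from (i) otherwise.

\emph{Part (iii) for low frequencies.} In this step the constants depend only on $d$. Let $\mathcal V$ be the space of real vector fields with spectrum in $\{0<|k|_\infty\le3m\}$. Give it the squared norm $\sigma^2\sum_k\omega(k)|\hat v(k)|^2$. Define $\mathcal H_t:\mathcal V\to L^2(G)$ by $\mathcal H_tv=\Pi^\perp(v\cdot\nabla\theta_t)$. The coefficients $\hat\theta_t(j)$ are uncorrelated with variance $\sigma^2/K$, so
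\[
\E\|\mathcal H_tv\|^2=\frac{4\pi^2\sigma^2}{K}\sum_k\ \sum_{j\in\Lambda,\ j+k\notin\Lambda}|j\cdot\hat v(k)|^2 .
\]
The inner sum is comparable to $K\omega(k)|\hat v(k)|^2$. The upper bound follows by counting terms. For the lower bound, suppose by symmetry that $k_1=|k|_\infty$. Keep the $j$ whose first coordinate is among the largest $\min(k_1,\lceil m/2\rceil)$ values. The other coordinates range over $\{-m,\dots,m\}$, so the cross terms cancel, and each $j_i^2$ has average at least $m^2/4$. Thus $Y_t=\mathcal H_t^*\mathcal H_t$ satisfies
\[
C_1^{-1}\Id\preceq\E Y_t\preceq C_1\Id .
\]
For $\psi\in L^2(G)$, the same computation for the adjoint and (\ref{eq:sum}) give
\[
\E\|\mathcal H_t^*\psi\|_{\mathcal V}^2\le\frac CK\sum_{0<|k|_\infty\le3m}\frac{1}{\omega(k)}\sum_{j\in\Lambda}|j|^2|\hat\psi(j+k)|^2\le C\ln K\,\|\psi\|^2 .
\]
Write $\mathcal H_t=\sum_i\zeta_{ti}F_i$ with fixed operators $F_i$, and put $F_{ij}=F_i^*F_j$. Wick's formula gives
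\[
\E Y_t^2=(\E Y_t)^2+\sum_{i,j}F_{ij}F_{ij}^*+\sum_{i,j}F_{ij}^2 .
\]
Since $F_{ji}=F_{ij}^*$ and $F^2+F^{*2}\preceq FF^*+F^*F$ for every $F$, the last sum is dominated by the middle one. The middle sum equals $\sum_iF_i^*\,\E[\mathcal H_t\mathcal H_t^*]\,F_i$. Hence $\E Y_t^2\preceq C_2\ln K\cdot\Id$.

We use the matrix Laplace transform bound \cite[Thm.~3.6]{Tropp}. For independent, identically distributed self-adjoint $Y_t$ on $\mathcal V$ and $s>0$, the smallest eigenvalue of $\sum_tY_t$ is at most $z$ with probability at most
\[
\dim\mathcal V\cdot e^{sz}\,\|\E e^{-sY_1}\|^T .
\]
Take $s=(2C_1C_2\ln K)^{-1}$ and $z=T/(2C_1)$. Since $Y_1\succeq0$,
\[
\E e^{-sY_1}\preceq\Id-s\E Y_1+\tfrac12s^2\E Y_1^2\preceq\Big(1-\frac{3s}{4C_1}\Big)\Id .
\]
The probability is therefore at most $CK\exp(-T/(8C_1^2C_2\ln K))$. By (\ref{eq:T}) this tends to zero if $\beta_0$ is small. So (iii) holds on $\mathcal V$. Adding a constant to $v$ changes neither side.

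\emph{Part (iii) in general.} Write $v=v'+v''$, where $v'$ contains the frequencies $|k|_\infty\le3m$. The spectrum of $D\theta\,v''$ avoids $\Lambda$, so
\[
\|\Pi^\perp(D\theta\,v)\|^2=\|\Pi^\perp(D\theta\,v')\|^2+\int v''^{\mathsf T}gv''+2\int v'^{\mathsf T}gv'' .
\]
The second term is at least $C^{-1}\lambda m^2\|v''\|^2$. Since $g$ has degree at most $2m$, only the part $\tilde v$ of $v'$ with $|k|_\infty>m$ contributes to the third. As $\tilde v\perp v''$, we may replace $g$ there by $g-\lambda\bar m^2\Id$. The third term is thus $o(\lambda m^2)\|\tilde v\|\|v''\|$, and the first two absorb it.
\end{IEEEproof}

\subsection{Proof of Part (a)}

By (\ref{eq:T}) and Theorem~\ref{thm:id}, for large $m$ the field is almost surely regular on the event $\theta\in\intr\Theta$. Fix a field that satisfies Lemma~\ref{lem:typ}. The rest of the argument uses no other property of the Gaussian law.

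Let $(X,B)$ be the location and word of one sensor. Given $B$, let $X'$ be an independent copy of $X$. Then $(X,X',B)$ and $(X',X,B)$ have the same law. Put $r=\lambda^{-1/3}$, and let $\mathcal A$ be the event $|X-X'|>r/m$.

\medskip\noindent\emph{Step 1: $\sup_x\PP(\mathcal A\,|\,X=x)\to0$.}
Given $X=x$, the density of $X'$ at $y$ is
\begin{equation}\label{eq:dens}
\sum_u\frac{P(u|x)P(u|y)}{P_\theta(u)} .
\end{equation}
The function $P(u|\cdot)$ is a nonnegative trigonometric polynomial of degree at most $Tm$ in each variable. Each of its Fourier coefficients is bounded by its mean $P_\theta(u)$. Hence
\begin{equation}\label{eq:nik}
P(u|y)\le T^dK\,P_\theta(u)\qquad\text{for all }u,y .
\end{equation}
Let $\epsilon'=\epsilon/20$. Choose a constant $R$ such that $|\kappa(z)|\le\epsilon'$ for $|z|>R/m$.

First let $r/m<|x-y|\le R/m$. By (\ref{eq:nik}) at both $x$ and $y$, the density (\ref{eq:dens}) is at most
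\[
T^dK\sum_u\sqrt{P(u|x)P(u|y)}\le T^dK\,e^{-|\theta(x)-\theta(y)|^2/8}\le T^dK\,e^{-\lambda^{1/3}/C}.
\]
The first inequality is the Hellinger bound for Bernoulli variables, applied in each coordinate. The second is (ii). This region has volume at most $C/K$, so its mass tends to zero by (\ref{eq:T}).

Next let $|x-y|>R/m$. Given $X=x$, the variable $\ln(2^TP(B|x))=\sum_t\ln(1+B_t\theta_t(x))$ has mean at least $|\theta(x)|^2/2$ and variance at most $C\lambda$. By (i) and Chebyshev's inequality, the words $u$ with $2^TP(u|x)<e^{(1/2-\epsilon')\lambda}$ have total conditional probability $o(1)$. By (\ref{eq:nik}) at $x$, the other words contribute to (\ref{eq:dens}) at most
\begin{align*}
T^dKe^{-(1/2-\epsilon')\lambda}\sum_u2^TP(u|x)P(u|y)
&=T^dKe^{-(1/2-\epsilon')\lambda}\prod_t(1+\theta_t(x)\theta_t(y))\\
&\le T^dKe^{-(1/2-2\epsilon'-o(1))\lambda}.
\end{align*}
Now $K\le e^{\lambda/(2+\epsilon)}\le e^{(1/2-\epsilon/6)\lambda}$ and $T^d=e^{o(\lambda)}$. So this tends to zero.

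\medskip\noindent\emph{Step 2: splitting off the warp.}
For $\delta\in V^T$ define
\[
v=g^{-1}D\theta^{\mathsf T}\delta,\qquad\delta^\perp=\delta-D\theta\,v .
\]
At each $x$, the vector $\delta^\perp(x)$ is orthogonal to the columns of $D\theta(x)$. We claim that
\begin{equation}\label{eq:smooth}
\|\partial^\alpha\delta^\perp\|\le Cm^{|\alpha|}\|\delta^\perp\|,\qquad\|\dv v\|\le C\lambda^{-1/2}\|\delta^\perp\| .
\end{equation}
Since $\Pi^\perp(D\theta\,v)=-\Pi^\perp\delta^\perp$, part (iii) gives $\lambda\sum_k\omega(k)|\hat v(k)|^2\le C\|\delta^\perp\|^2$. Write $v=v_0+v_1$ with $v_0=\Pi v$. Then
\[
\|\nabla v_0\|+m\|v_1\|\le C\lambda^{-1/2}\|\delta^\perp\| .
\]
The function $\eta=\delta-D\theta\,v_0=\delta^\perp+D\theta\,v_1$ is a trigonometric polynomial of degree at most $2m$, and $\|\eta\|\le C\|\delta^\perp\|$. So $\|\partial^\alpha\eta\|\le Cm^{|\alpha|}\|\delta^\perp\|$. Also
\[
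v_1=g^{-1}D\theta^{\mathsf T}\eta,\qquad\delta^\perp=\eta-D\theta\,v_1 .
\]
By (ii), the derivative of order $\alpha$ of $g^{-1}D\theta^{\mathsf T}$ has operator norm at most $C\lambda^{-1/2}m^{|\alpha|-1}$. Leibniz's rule now gives (\ref{eq:smooth}).

\medskip\noindent\emph{Step 3: the information that survives.}
We show that
\begin{equation}\label{eq:info}
I_\theta(\delta)\ge(1-o(1))\|\delta^\perp\|^2 .
\end{equation}
Differentiate (\ref{eq:law}) in the direction $\delta=\delta^\perp+D\theta\,v$. The second summand contributes
\[
\int v\cdot\nabla_xP(u|x)\,dx=-\int P(u|x)\dv v\,dx .
\]
So the score of $B$ is $\E[\Psi|B]$, where
\[
\Psi=\sum_t\delta_t^\perp(X)\frac{B_t-\theta_t(X)}{1-\theta_t(X)^2}-\dv v(X).
\]
Put $S(y)=\langle\delta^\perp(y),B-\theta(y)\rangle$ and $f=\E[S(X)|B]$. Conditioning on $X$ and using (\ref{eq:smooth}),
\[
\E[\Psi S(X)]=\|\delta^\perp\|^2,\qquad\E f^2\le\E S(X)^2\le\|\delta^\perp\|^2,\qquad\E\Psi^2\le C\|\delta^\perp\|^2 .
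\]
Two applications of the Cauchy--Schwarz inequality give
\[
\sqrt{I_\theta(\delta)}\,\|\delta^\perp\|\ge\E[\Psi f]\ge\|\delta^\perp\|^2-C\|\delta^\perp\|\big(\E(S(X)-f)^2\big)^{1/2}.
\]
Since $\E(S(X)-f)^2=\frac12\E(S(X)-S(X'))^2$, it remains to show that the latter is $o(\|\delta^\perp\|^2)$.

Given $X=x$, the variable $S(x)$ is a sum of independent centered terms, and its fourth moment is at most $C|\delta^\perp(x)|^4$. By exchangeability and Step~1,
\[
\E\big[(S(X)-S(X'))^2\mathbf 1_{\mathcal A}\big]\le4\,\E\big[S(X)^2\mathbf 1_{\mathcal A}\big]\le C\int|\delta^\perp(x)|^2\sqrt{\PP(\mathcal A|X=x)}\,dx=o(\|\delta^\perp\|^2).
\]
Off $\mathcal A$, write $x=X$, $y=X'$ and $F(z)=\langle\delta^\perp(z),B-\theta(x)\rangle$. Then
\[
S(y)-S(x)=F(y)-F(x)+\langle\delta^\perp(y),\theta(x)-\theta(y)\rangle .
\]
Expand $\theta(x)$ about $y$. The linear term is orthogonal to $\delta^\perp(y)$, so the inner product is at most $C\sqrt\lambda\,r^2|\delta^\perp(y)|$ in absolute value. As $X'$ is uniform, it contributes at most $C\lambda^{-1/3}\|\delta^\perp\|^2$ to the mean square.

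For the remaining term, Sobolev's inequality on the ball of radius $1/m$ gives
\[
|F(y)-F(x)|^2\le Cr^2\sum_{1\le|\alpha|\le d+1}m^{d-2|\alpha|}\int_{|z-x|\le1/m}|\partial^\alpha F(z)|^2dz .
\]
The right side does not involve $y$, and $\E[|\partial^\alpha F(z)|^2\,|\,X=x]\le|\partial^\alpha\delta^\perp(z)|^2$. Integrating over $x$ and using (\ref{eq:smooth}), this term contributes at most $Cr^2\|\delta^\perp\|^2$. This proves (\ref{eq:info}).

\medskip\noindent\emph{Step 4: the total cost of the warps.}
Let $\mathcal T=\{D\theta\,v:v\in L^2(G;\R^d)\}$, with orthogonal projection $\Pi_{\mathcal T}$. Then $\delta^\perp=\delta-\Pi_{\mathcal T}\delta$. The operator $\Pi\,\Pi_{\mathcal T}$ is self-adjoint on $V^T$ and fixes each $\partial_j\theta$, so it preserves $H_\theta$. Let $\delta^{(i)}$ be an orthonormal eigenbasis of $H_\theta$ with eigenvalues $\mu_i\in[0,1]$, and write $\Pi_{\mathcal T}\delta^{(i)}=D\theta\,v^{(i)}$.

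If $\mu_i=1$, then (iii) makes $v^{(i)}$ constant, contradicting $\delta^{(i)}\in H_\theta$. So $\mu_i<1$. The form $\|\delta^\perp\|^2$ has eigenvalues $1-\mu_i$ on $H_\theta$, and (\ref{eq:info}) gives
\begin{equation}\label{eq:trace}
KT\,\Delta(\theta)\le(1+o(1))\Big(KT+\sum_i\frac{\mu_i}{1-\mu_i}\Big).
\end{equation}

Consider vector fields modulo constants, with the norm $\|\Pi^\perp(D\theta\,v)\|$. Let $\mathcal Yv$ be the projection of $D\theta\,v$ onto $H_\theta$. In this norm the $v^{(i)}$ are orthogonal with squared norms $\mu_i-\mu_i^2$. Moreover $\mathcal Yv^{(i)}=\mu_i\delta^{(i)}$. So the sum in (\ref{eq:trace}) is at most the squared Hilbert--Schmidt norm of $\mathcal Y$.

By (iii), we may bound that norm, up to a constant, using the squared norm $\lambda\sum_k\omega(k)|\hat v(k)|^2$ on the domain instead. In the Fourier basis this gives
\[
\sum_i\frac{\mu_i}{1-\mu_i}\le C\sum_{k\ne0}\sum_{j=1}^d\frac{\|\Pi(e_k\,\partial_j\theta)\|^2}{\lambda\,\omega(k)}\le C\sum_{0<|k|_\infty\le2m}\frac{m^2}{\omega(k)}\le CK\ln K .
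\]
By (\ref{eq:T}) this is $o(KT)$. Hence $\Delta(\theta)\le1+o(1)$.

Conversely, the inequality between arithmetic and harmonic means gives, for any field,
\begin{equation}\label{eq:hm}
\Delta(\theta)\ge\frac{(KT-d)^2}{KT\,\tr I_\theta}.
\end{equation}
By (\ref{eq:oracle}) and (i), $\tr I_\theta\le KT(1+C\sigma^2)$. So $\Delta(\theta)\ge1-o(1)$. Proposition~\ref{prop:ml} gives the MSE. \done

\subsection{Proof of Part (b)}

Let $\theta\in\Theta$. Write $\pi_B(x)=P(B|x)/P_\theta(B)$ for the posterior density of $X$, and put $w_t(x)=B_t/(1+B_t\theta_t(x))$. Then $|w_t|\le1/(1-\rho)$. The score for adding $\phi_j$ to snapshot $t$ is $\int\phi_jw_t\pi_B$, so
\[
\tr I_\theta=\sum_t\E\|\Pi(w_t\pi_B)\|^2 .
\]
For any function $h$ we have $\|\Pi h\|^2\le\|h\|^2$ and $\|\Pi h\|^2\le K(\int|h|)^2$. Apply the first bound where $\pi_B\le K^{1-\epsilon/16}$ and the second elsewhere. This yields
\[
\tr I_\theta\le CKT\Big(K^{-\epsilon/16}+\PP\big(\pi_B(X)>K^{1-\epsilon/16}\big)\Big).
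\]
The event $2^TP_\theta(B)<K^{-\epsilon/16}$ has probability at most $K^{-\epsilon/16}$. Outside it, $\pi_B(X)>K^{1-\epsilon/16}$ implies $2^TP(B|X)>K^{1-\epsilon/8}$. With $s=\epsilon/4$, Markov's inequality bounds the probability of this last event by
\[
K^{-s(1-\epsilon/8)}\int\prod_t\psi(\theta_t(x))\,dx,\qquad\psi(z)=\frac{(1+z)^{1+s}+(1-z)^{1+s}}2 .
\]
For $|z|\le\rho$ we have $\psi(z)\le1+s(1+s)z^2/2+Cz^4$.

Now average over the Gaussian field, restricted to the event $\theta\in\Theta$. For each $x$, the $\theta_t(x)$ are independent $\mathcal N(0,\sigma^2)$ variables, and $\sigma\to0$. So the average of the integral is at most
\[
\exp\Big(\frac{s(1+s)+o(1)}2\,\lambda\Big)\le K^{s(1+s)(1-\epsilon/2)+o(1)}\le K^{s(1-\epsilon/4)+o(1)} .
\]
Therefore $\E[\tr I_\theta;\ \theta\in\Theta]\le KT\cdot K^{-\epsilon^2/32+o(1)}$. Markov's inequality, Lemma~\ref{lem:typ} and (\ref{eq:hm}) give $\Delta(\theta)\ge K^{\epsilon^2/40}$ with probability tending to one. \done

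\section{Proof of Theorem~\ref{thm:three}}\label{app:three}

The law of a message in the $q$-sample scheme is an injective affine function of the moments $M_S$ with $1\le|S|\le q$. Let $J_1,J_2,J_3$ index the three bases.

Suppose that $\theta'$ and $\theta$ share all moments with $|S|\le3$. Define linear maps $L_i$ on $V$ by $L_i\theta_t=\theta'_t$ for $t\in J_i$. The second moments give $L_i^*L_j=\Id$ for $i\ne j$. So $L_1=L_2=L_3=L$, and $L$ is orthogonal. The first and third moments give the rest of (\ref{eq:forms}). By Lemma~\ref{lem:rigid}, $L$ is composition with some $\gamma\in\Gamma$. For any other $t$, the second moments with the indices in $J_1$ give $\theta'_t=L\theta_t$. Thus $\theta'=\theta\circ\gamma$.

Next suppose that the derivatives of these moments vanish in a direction $\delta$. Define $Q_i\theta_t=\delta_t$ for $t\in J_i$. Then $Q_i^*+Q_j=0$ for $i\ne j$, so all the $Q_i$ equal one skew-adjoint map $Q$. As before, $\delta_t=Q\theta_t$ for every $t$. The map $Q$ preserves the three forms in (\ref{eq:forms}) to first order, so $e^{sQ}$ preserves them for all real $s$. By Lemma~\ref{lem:rigid}, $e^{sQ}$ is a one-parameter group of translations. Hence $\delta$ is a combination of the $\partial_j\theta$.

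The field is asymmetric because its snapshots span $V$. The proof of Proposition~\ref{prop:ml} now applies unchanged to the law of the messages, and gives $D_N(\theta)=O(1/N)$.

Finally, every orthogonal map of $V$ that fixes the constants preserves the moments with $|S|\le2$. These maps form a group of dimension $(K-1)(K-2)/2>d$. Distinct maps give distinct images of $\theta$, and those near the identity keep $\theta$ in $\Theta$. Since $\Gamma$ has dimension $d$, some of these images lie outside the orbit of $\theta$. \done

\end{document}
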